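# Power-Law Convergence and Support Vector Identification of Randomized SMO on Regular I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential minimal optimization (SMO) with uniformly random pairs and exact steps, started from zero. The problem is a support vector machine (SVM) with an unregularized bias, a fixed regularization parameter and $n$ i.i.d. examples. Under entropy and density conditions on the data, we prove matching lower and upper bounds: for $n\ll k\ll n^2/\mathrm{polylog}\,n$, the dual error after $k$ iterations has order $(n/k)^2$. If the early passes leave the variables nearly integral, we also find the constants. The error is then asymptotic to $\pi^2n^2/(12pk^2)$, where $p$ is the density of scores at the margin, and the rounded iterate gets the support vector status of $(1+o(1))\,n^2/k$ examples wrong. We verify near-integrality for the linear kernel on separable classes and, when $k/n$ grows slowly, for the Gaussian kernel on classes with different, possibly overlapping, supports.

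## 1 Motivation

She and Schmidt [9] showed that SMO [6] with random pairs converges linearly and, under nondegeneracy conditions, identifies the support vectors in finite time. This suggests that SMO can handle an unregularized bias at about the speed that stochastic dual coordinate ascent (SDCA) achieves without one. Their rate degrades with the number of pairs, and their identification result has no iteration bound, but one might hope for much better guarantees on ordinary data.

We determine how much better the guarantees can be. With the regularization fixed, the dual error follows a power law until almost $n^2$ iterations have passed, for *every* distribution satisfying the regularity conditions of Section 2 (Theorem 1). Dual accuracy $1/n$ therefore takes $\Theta(n^{3/2})$ iterations, whereas SDCA reaches it on the bias-free problem in $O(n\log n)$ [8]. Under an additional near-integrality condition, the law has exact constants (Theorem 2). The leading term in the number of identification errors then depends on neither the distribution, the kernel nor the regularization.

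## 2 Problem Definition

Let $(z_i,y_i)$ be i.i.d. copies of $(z,y)$. The feature vector $z$ lies in a compact subset $\mathcal Z$ of the unit ball of a Hilbert space, and both labels $y=\pm1$ have positive probability. For fixed $\lambda>0$, the SVM dual is
$$
\min_{x\in[0,1]^n,\ y^\top x=0} f(x)=\frac\lambda2\|w(x)\|^2-\frac1n\sum_i x_i,\qquad w(x)=\frac1{\lambda n}\sum_i x_iy_iz_i. \tag{1}
$$
Let $x^*$ be any solution, $f^*=f(x^*)$ and $w^*=w(x^*)$. Starting from $x^0=0$, each iteration minimizes $f$ exactly over an independent, uniformly random pair of variables.

Let $(\bar w,\bar\theta)$ minimize the population objective
$$
\Pi(w,\theta)=\frac\lambda2\|w\|^2+\mathbb E\big(1-y(\langle w,z\rangle-\theta)\big)_+,
$$
and call $g_w=\langle w,z\rangle-y$ the *score*. We make three assumptions.

- **(A1)** For some $a\ge1$, the functions $\{\langle w,\cdot\rangle:\|w\|\le1\}$ have sup-norm $\epsilon$-nets on $\mathcal Z$ of size $\exp(O(\log^a(1/\epsilon)))$.
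- **(A2)** For $w$ near $\bar w$, the scores $g_w$ have uniformly bounded densities.
- **(A3)** There is a finite measure $\nu$ on $\mathcal Z$, of mass $p>0$, such that for every continuous $\chi$,
$$
h^{-1}\,\mathbb E\big[\chi(z)1\{\theta<g_w\le\theta+h\}\big]\to\int\chi\,d\nu\quad\text{as }(w,\theta,h)\to(\bar w,\bar\theta,0^+).
$$

These hold in the following *smooth model*. The classes have continuous, compactly supported densities on $\mathbb R^q$, and at least one density is positive somewhere on its own margin $\{\langle\bar w,z\rangle-\bar\theta=y\}$. The kernel is linear ($a=1$) or Gaussian ($a=q+1$, by [11]). The population decision function has no critical point on the supports, which for the linear kernel means $\bar w\ne0$. If $q\ge3$, we also allow nondegenerate critical points off the margins.

To check (A2) and (A3) in this model, use the score as a local coordinate. Near a critical point, the Morse lemma reduces (A2) to the case of a nondegenerate quadratic form, which has bounded density on a ball when $q\ge3$.

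All results below hold for almost every data sequence, and their probabilities refer to the random pairs. We take $n$ large. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $k$.

## 3 SMO as an Exchange Process

Put $s_i=x_i$ if $y_i=1$ and $s_i=1-x_i$ otherwise. The equality constraint becomes $\sum_i s_i=M$, the number of negative examples. The current score $g_i=\langle w(x),z_i\rangle-y_i$ equals $n\,\partial f/\partial s_i$. If $g_i>g_j$, the pair $\{i,j\}$ moves
$$
\delta_{ij}=\min\Big\{s_i,\ 1-s_j,\ \frac{\lambda n(g_i-g_j)}{\|z_i-z_j\|^2}\Big\} \tag{2}
$$
from $s_i$ to $s_j$, and $f$ falls by at least $\delta_{ij}(g_i-g_j)/(2n)$. We set $\delta_{ij}=0$ if $g_i\le g_j$.

With frozen scores and binary variables, this is sorting by random comparators. There, $m$ misplaced ones and $m$ misplaced zeros give $m^2$ useful pairs; see Olesker-Taylor [5]. This count suggests the law $n^2/k$. In SMO, however, the variables can be fractional, and the scores move with the iterate. An error bound of order $(n/k)^2$ only controls the scores to order $n/k$, which is enough to reorder the misplaced examples. Controlling this feedback is the main task of Section 5.

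For (1), the sublinear bound of Necoara and Patrascu [4] is $O(n/k)$. The linear rate in [9] involves a data-dependent growth constant divided by $\binom n2$. Later work gives upper bounds for greedy selection [7] and almost cyclic selection [1, 3]. We know of no earlier matching bounds for random pairs on i.i.d. data.

### 3.1 Regularity of the Sample

Let $\theta^*$ be the $M$th smallest score at $x^*$, and put $u_i=\langle w^*,z_i\rangle-y_i-\theta^*$. Optimality gives $s_i^*=1$ if $u_i<0$ and $s_i^*=0$ if $u_i>0$. Let $\rho=C_0\log^a n/n$ for a large constant $C_0$.

**Lemma 1.** *Under (A1)–(A3), there is $r>0$ such that:*

*(a) If $\|w(x)-w^*\|\le r$, each interval $I$ contains at most $Cn(|I|+\rho)$ of the scores $g_i$.*

*(b) For $\rho\le u\le r$, each of $(0,u]$ and $[-u,0)$ contains at least $cnu$ of the $u_i$.*

*(c) If $h\to0$ and $h/\rho\to\infty$, the measure $\mu_n$ with mass $1/(nh)$ at each $(u_i/h,z_i)$ converges vaguely to $\mu=\mathrm{Lebesgue}\otimes\nu$.*

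*Proof.* By (A1) and Hoeffding's inequality, the empirical primal objective converges to $\Pi$ uniformly on bounded sets. Its minimizers $(w^*,\theta^*)$ are bounded, so strong convexity gives $w^*\to\bar w$. The derivative of $\Pi(\bar w,\cdot)$ is $\mathbb P(g_{\bar w}<\theta)-\mathbb P(y=-1)$, which is strictly increasing near $\bar\theta$ by (A3). Hence $\theta^*\to\bar\theta$.

Fix a continuous $\chi:\mathcal Z\to[0,1]$ and put $\ell=\log^a n/n$. Uniformly over intervals $I$ and over $w$ near $\bar w$, the empirical and population means of $\chi(z)1\{g_w\in I\}$ eventually differ by at most
$$C\big(\sqrt{|I|\ell}+\ell\big).$$
For $w$ in a $1/n$-net and endpoints on a $1/n$-grid, this follows from (A2), Bernstein's inequality, a union bound and Borel–Cantelli. The general case follows by enlarging and shrinking $I$ by $O(1/n)$.

Taking $\chi=1$ gives (a) by (A2) and (b) by (A3). A countable dense family of $\chi$ gives (c). ∎

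Call a pair *close* if $|g_i-g_j|\le\rho$. For any other pair, the third term in (2) exceeds one and can be dropped.

Let $\sigma\in\{0,1\}^n$ indicate the $M$ smallest $u_i$. It agrees with $s^*$ except where $u_i=0$, so on all but $Cn\rho$ indices. Define
$$
d_i=|s_i-\sigma_i|,\qquad W=\frac1n\sum_i d_i,\qquad S=\frac1n\sum_i d_i^2,
$$
$$
\Delta=\|w(x)-w^*\|,\qquad G=f(x)-f^*,\qquad \Gamma=\sqrt G+\rho.
$$
Expanding $f$ at $x^*$, as in the refined SDCA analysis of [8], and comparing $\sigma$ with $s^*$ gives
$$
G=\frac1n\sum_i|u_i|d_i+\frac\lambda2\Delta^2,\qquad \Delta\le C(W+\rho),\qquad \|x-x^*\|_1=nW+O(n\rho). \tag{3}
$$
Split the sum defining $W$ at $|u_i|=u\ge c\rho$. Lemma 1(a) and Cauchy–Schwarz give $W\le C\min\{u,\sqrt{Su}\}+G/u$. Taking first $u=\Gamma$ and then $u=\Gamma^{4/3}S^{-1/3}$ yields
$$
S\le W\le C\Gamma,\qquad W\le CS^{1/3}\Gamma^{2/3}. \tag{4}
$$

## 4 Convergence Analysis

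**Theorem 1.** *Assume (A1)–(A3). Let $k=k(n)$ satisfy $k/n\to\infty$ and $k=o(n^2/\log^a n)$. Then, for large $n$,*
$$
c\frac{n^2}{k^2}\le\mathbb E[f(x^k)-f^*]\le C\frac{n^2}{k^2},\qquad c\frac{n^2}{k}\le\mathbb E\|x^k-x^*\|_1\le C\frac{n^2}{k}.
$$
*For each $\epsilon>0$, both lower bounds also hold with probability at least $1-\epsilon$, with $c$ depending on $\epsilon$.*

Thus expected accuracy $\varepsilon$ takes $\Theta(n/\sqrt\varepsilon)$ iterations whenever $\rho^2\ll\varepsilon\ll1$. Taking $k$ near the top of the range also shows that a linear rate $\mathbb EG_k\le(1-\gamma)^kG_0$ requires $\gamma=O(\log^{a+1}n/n^2)$.

The upper bounds come from the following progress estimate.

**Lemma 2.** *Let $D$ be $n$ times the expected decrease of $f$ in one step from a feasible $x$. Then*
$$
\Gamma^3+\frac1n\sum_i u_i^2d_i\le C(D+\rho^3).
$$

*Proof.* By (2),
$$
D\ge\frac1{n^2}\sum_{i,j}s_i(1-s_j)(g_i-g_j-\rho)_+. \tag{5}
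$$
First keep only the pairs with $\sigma_i=0$ and $\sigma_j=1$. Each of these two groups has total error $nW/2$, so (3) gives
$$
D\ge\frac W2\Big(\frac1n\sum_i(s_i-\sigma_i)g_i-\frac{\rho W}2\Big)\ge\frac W2\big(G-C\rho(W+\rho)\big).
$$
Since $W\le C\Gamma$, this implies $W^3\le C(D+\rho^3)$.

Next call $i$ *far* if $|u_i|\ge C_1(W+\rho)$, for a large constant $C_1$. Suppose that $i$ is far and $u_i>0$. By Lemma 1(b) and boundedness of the scores, at least $cnu_i$ indices $j$ have $0<u_j\le u_i/2$. These satisfy
$$
\sum_j(1-s_j)\ge cnu_i-nW\ge cnu_i/2,\qquad g_i-g_j-\rho\ge u_i/2-2\Delta-\rho\ge u_i/4.
$$
The case $u_i<0$ is symmetric, so (5) gives $n^{-1}\sum_{i\text{ far}}u_i^2d_i\le CD$. The other indices contribute at most $C(W+\rho)^3$, which proves the bound on the sum. Finally, (3) and Cauchy–Schwarz give
$$
G\le\Big(\frac Wn\sum_i u_i^2d_i\Big)^{1/2}+C(W+\rho)^2\le C(D+\rho^3)^{2/3}.\qquad∎
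$$

By Jensen's inequality, $\mathbb EG_{l+1}\le\mathbb EG_l-(c/n)(\mathbb EG_l)^{3/2}$ as long as $\mathbb EG_l\ge C\rho^2$. Each such step raises $(\mathbb EG_l)^{-1/2}$ by at least $c/n$. Since $G$ never increases,
$$
\mathbb E\Gamma_l^2\le C(n/l)^2\qquad(1\le l\le n/\rho). \tag{6}
$$

For the lower bounds we track $S$. Errors of opposite sign cancel, which lowers $S$, while errors of the same sign merge, which raises it. The equality constraint makes these effects balance to leading order.

**Lemma 3.** *If $\Delta\le r$, one step increases $(S+\rho)^{-1/3}$ by at most $C\Gamma^{2/3}/n$ in expectation.*

*Proof.* Put
$$
\beta_{ij}=2(s_i-\sigma_i)(s_j-\sigma_j)-2(d_i+d_j-1)_+.
$$
If $\sigma_i\ne\sigma_j$, the step preserves $d_i-d_j$, so the change in $nS$ is at least $-2d_id_j\ge\beta_{ij}$. If $\sigma_i=\sigma_j$ and the pair is not close, the new errors are $\min\{d_i+d_j,1\}$ and $(d_i+d_j-1)_+$, so the change is exactly $\beta_{ij}$.

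We have $\sum_i(s_i-\sigma_i)=0$ and $(d_i+d_j-1)_+\le d_id_j\min\{1,d_i+d_j\}$. Hence
$$
\sum_{i<j}\beta_{ij}\ge-nS-2n^2SW,\qquad|\beta_{ij}|\le4d_id_j.
$$
For the selected pair, let $\beta=-(d_i^2+d_j^2)$ if it is close and $\beta=\beta_{ij}$ otherwise. The change in $nS$ is always at least $\beta$. By Lemma 1(a), each index lies in at most $Cn\rho$ close pairs. Therefore
$$
\mathbb E\beta\ge-C(W+\rho)S,\qquad\mathbb E\beta^2\le C(S+\rho)^2.
$$
Since $|\beta|/n\le\rho/2$, Taylor's theorem gives
$$
\mathbb E(S+\rho+\beta/n)^{-1/3}-(S+\rho)^{-1/3}\le\frac Cn(W+\rho)(S+\rho)^{-1/3}.
$$
Now apply (4). ∎

*Proof of Theorem 1.* The upper bounds follow from (3), (4) and (6).

For a fixed integer $m$, let $\mathcal E_m=\{G_{mn}\le\lambda r^2/2\}$. By (6), this event has probability at least $1-C/m^2$. On it, $\Delta\le r$ at all later iterations.

We have $n^{-1}\sum_i x_i^*\ge-f^*\to\Pi(\bar w,\bar\theta)>0$, so at least $cn$ indices start with $d_i=1$. Each avoids the first $mn$ pairs with probability tending to $e^{-2m}$. By Chebyshev's inequality, $S_{mn}\ge ce^{-2m}$ with probability tending to one. Let $\mathcal E'_m$ be the intersection of this event with $\mathcal E_m$. Lemma 3 and (6) give, for large $n$,
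$$
\mathbb E\big[(S_k+\rho)^{-1/3}1_{\mathcal E'_m}\big]\le Ce^{2m/3}+\frac Cn\sum_{l=mn}^{k}(n/l)^{2/3}\le C(k/n)^{1/3}.
$$
Choose $m$ large and apply Markov's inequality. With probability at least $1-\epsilon$, we get $S_k+\rho\ge c\epsilon^3n/k$. Since $\rho=o(n/k)$, both lower bounds follow from (3) and (4). ∎

## 5 The Kinetic Limit of SMO

To find the constants, we magnify the scores within order $n/k$ of the margin. We first analyze the limiting equation, and derive it from SMO in Section 5.1.

Write points of $\mathbb R\times\mathcal Z$ as $(\xi,z)$. Unmarked integrals are with respect to $\mu$, and a prime denotes evaluation at the second point of a double integral. For a profile $\phi$ with values in $[0,1]$ and a vector $v$, define
$$
\psi=\phi-1\{\xi<0\},\qquad\omega=\frac1\lambda\int z\psi,\qquad\bar z=\frac1p\int z\,d\nu,\qquad\zeta_v=\xi+\langle v,z-\bar z\rangle,
$$
$$
P^v(b)=\int_{\zeta_v>b}\phi,\qquad Q^v(b)=\int_{\zeta_v<b}(1-\phi).
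$$
We omit $v$ when $v=\omega$. Here $\phi$ represents $s$, $\omega$ is the rescaled error in $w$, and $\zeta$ is the rescaled current score. If $\int\psi=0$, then $Q^v(b)=P^v(b)+pb$.

The kinetic equation is
$$
\partial_t\phi=F:=(1-\phi)P(\zeta)-\phi\,Q(\zeta). \tag{7}
$$
We read it in time-integrated form against compactly supported continuous functions $\chi$, using
$$
\int\chi F=\iint1\{\zeta>\zeta'\}\,\phi(1-\phi')(\chi'-\chi). \tag{8}
$$
The next lemma shows that the feedback through $\omega$ vanishes, however small $\lambda$ is.

**Lemma 4.** *Let $\phi_t$ solve (7) on $(0,2]$. Suppose that $\int\psi_t=0$, that $\int|\xi||\psi_t|$ is locally bounded in $t$, and that $\limsup_{t\to0}\int|\psi_t|=\infty$. Then*
$$
\omega_t=0,\qquad P_t(b)=\frac{pb}{e^{pbt}-1},\qquad P_t(0)=\frac1t.
$$

*Proof.* Splitting according to the signs of $\zeta_v$ and $\zeta'_v$ gives
$$
\iint1\{\zeta_v>\zeta_v'\}\phi(1-\phi')\le P^v(0)^2+p\int|\zeta_v|\,\big|\phi-1\{\zeta_v<0\}\big|. \tag{9}
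$$
So $F$ is bounded in $L^1$, locally in time, and (8) extends to bounded $\chi$. It follows that $\psi_t$ is locally Lipschitz in $L^1$, as is $\omega_t$ in norm. We choose a version of $\phi$ that is absolutely continuous in $t$ at almost every point.

*Step 1: a lower bound for every $v$.* Fix $v,b$ and take $\chi=1\{\zeta_v>b\}$ in (8). Then
$$
\partial_tP^v(b)\ge-P^v(b)\big(P^v(b)+pb\big), \tag{10}
$$
with equality when $v=\omega_t$. The difference $P^v(b)-\frac12\int|\psi|$ is bounded in $t$, so $P^v(b)\to\infty$ along a sequence of times tending to zero. Integrating the resulting linear inequality for $1/P^v(b)$ gives $P^v_t(b)\ge pb/(e^{pbt}-1)$. Hence
$$P^v(b)+Q^v(b)\ge pb\coth(pbt/2)\ge2/t.$$
This holds for all $v$, and in particular for $v=\omega_t$. Put $R=P(0)=Q(0)>0$. Since $P$ decreases and $Q$ increases in $b$,
$$
P(b)+Q(b)\ge\max\{R,2/t\}. \tag{11}
$$

*Step 2: a Lyapunov function.* In the spirit of the energy–Casimir method [2], we use a count of inversions,
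$$
J^v=\iint1\{\zeta_v>\zeta'_v\}(\phi-\phi')_+,\qquad V=J^0+\frac{p\lambda}2\|\omega\|^2.
$$
These are finite by (9). The kernel $\kappa=1\{\zeta>\zeta'\}-1\{\xi>\xi'\}$ is antisymmetric almost everywhere and is supported on $|\xi-\xi'|\le2\|\omega\|$. Its integral over the second point is $p\langle\omega,z-\bar z\rangle$. Therefore
$$
J-J^0=\frac12\iint\kappa(\phi-\phi')=p\lambda\|\omega\|^2+\frac12\iint\kappa\big(1\{\xi<0\}-1\{\xi'<0\}\big).
$$
The last integrand is nonnegative, so $J\ge V$.

Let $\Lambda=\partial_t(\phi-\phi')_+$. Where $\zeta>\zeta'$, monotonicity of $P$ and $Q$ in (7) gives
$$
\Lambda\le-\big(P(\zeta')+Q(\zeta)\big)(\phi-\phi')_+. \tag{12}
$$
On the support of $\kappa$, the bound $|\Lambda|\le|F|+|F'|$ is integrable. Thus the positive part of $1\{\xi>\xi'\}\Lambda$ is integrable, locally in time, and Fubini's theorem lets us differentiate $J^0$ under the integral. Antisymmetry gives
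$$\iint\kappa\Lambda=\frac12\iint\kappa(F-F')=p\lambda\langle\omega,\dot\omega\rangle.$$
Consequently, for almost every $t$,
$$
\dot V=\iint1\{\zeta>\zeta'\}\Lambda. \tag{13}
$$

*Step 3: $V$ vanishes.* By (11) and $Q(b)-P(b)=pb$,
$$
P(\zeta')+Q(\zeta)\ge\max\{R,2/t\}+\frac p2(\zeta-\zeta').
$$
Pairs with $0<\zeta-\zeta'\le b$ contribute at most $2pRb$ to $J$. To see this, bound $(\phi-\phi')_+$ by $\phi$ if $\zeta>0$ and by $1-\phi'$ otherwise. It follows that
$$
\iint(\zeta-\zeta')_+(\phi-\phi')_+\ge\int_0^\infty(J-2pRb)_+\,db=\frac{J^2}{4pR}.
$$
Combining this with (12), (13) and $J\ge V$ gives
$$
\dot V\le-\max\{R,2/t\}\,V-\frac{V^2}{8R}. \tag{14}
$$
By the arithmetic–geometric mean inequality, $\dot V\le-V^{3/2}/\sqrt2$, so $U=t^2V\le8$. Now (14) gives
$$
t\dot U\le-(tR-2)_+U-\frac{U^2}{8tR}\le-\frac{U^2}{24},
$$
where we use the second term if $tR\le3$ and the first otherwise. If $U(t)>0$, then $1/U(t)\ge\frac1{24}\log(t/\tau)$ for every $\tau\in(0,t)$, which is impossible. So $V=0$ and $\omega=0$. Then (10) is an equality for $v=0$, and integrating it gives the formula for $P$. ∎

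### 5.1 Support Vector Identification

Equation (7) describes exchanges between binary variables. To reach it we need $\Phi=\sum_i x_i(1-x_i)$ to be small. It suffices to assume this during the early passes.

- **(A4)** For each fixed integer $m$, $(k/n^2)\,\Phi_{mn}\to0$ in probability.

**Theorem 2.** *Let $k/n\to\infty$ and $k=o(n^2/\log^{a+1}n)$, and assume (A1)–(A4). Let $E_k$ be the size of the symmetric difference between $\{i:x_i^k>1/2\}$ and the support vector set $\{i:x_i^*>0\}$. Then, in probability,*
$$
\frac{k}{n^2}E_k\to1,\qquad\frac{k^2}{n^2}\big(f(x^k)-f^*\big)\to\frac{\pi^2}{12p},\qquad\frac kn\|w(x^k)-w^*\|\to0.
$$

*Proof.* Put $h=(n-1)/(2k)$, $N=nh$ and $\xi_i=u_i/h$. Each pair is selected with probability $1/(Nk)$. Regard iteration $\lfloor tk\rfloor$ as time $t\in(0,2]$, and define
$$
\omega^n_t=\frac{w(x)-w^*}h,\qquad\mathcal G(t)=\frac G{h^2}=\frac1N\sum_i|\xi_i|d_i+\frac\lambda2\|\omega_t^n\|^2.
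$$

*Step 1: four estimates.* Fix $\tau\in(0,1)$.

**(i)** Both $\mathcal G(\tau)$ and $\int_\tau^2N^{-1}\sum_i\xi_i^2d_i\,dt$ have bounded expectation. The first claim is (6). The second follows from Lemma 2, because the decreases telescope:
$$\mathbb E\int_\tau^2D\,dt\le(n/k)\,\mathbb EG_{\lfloor\tau k\rfloor}=O(h^3).$$

**(ii)** We have $\sup_{[\tau,2]}\Phi/N\to0$ in probability. Only close pairs can increase $\Phi$, and by at most $2\delta_{ij}$. Moreover,
$$\delta_{ij}\le d_i+d_j+1\{|u_i|\le2\Delta\}.$$
Indeed, $\delta_{ij}\le d_i$ if $\sigma_i=0$, and $\delta_{ij}\le d_j$ if $\sigma_j=1$. Otherwise $u_i\le0\le u_j$, and $g_i>g_j$ forces $|u_i|\le2\Delta$.

On $\mathcal E_m$, the expected positive increment of $\Phi$ is therefore at most $C\rho\Gamma$ at each step after $mn$. By (6), these increments sum up to iteration $2k$ to $O(n\rho\log n)=o(N)$. Apply (A4) and let $m\to\infty$.

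**(iii)** For a compactly supported continuous $\chi$, write $\chi_i=\chi(\xi_i,z_i)$ and
$$
X=\frac1N\sum_i s_i\chi_i,\qquad H=\frac1{N^2}\sum_{i,j}\delta_{ij}(\chi_j-\chi_i).
$$
Then $X(t)-X(\tau)-\int_\tau^tH(t')\,dt'\to0$ in probability, uniformly on $[\tau,2]$.

By (i), we may restrict to an event on which $\mathcal G(\tau)$ is bounded. Then $\mathcal G$ and $\omega^n$ stay bounded afterwards. Take $K$ large. If a pair has one index in the support of $\chi$, and its other index $l$ has $|\xi_l|>K$, it moves at most $d_l$. Such pairs contribute $O(1/K)$ to $H$ in absolute value. Only $O(N^2)$ other pairs affect $X$. So $H$ is bounded, and each increment of $X$ has conditional mean $H/k$ and variance $O(1/(Nk))$. Doob's inequality gives the claim.

**(iv)** For any $K,\epsilon>0$, there is an arbitrarily small fixed time at which $W/h\ge K$ with probability at least $1-\epsilon$ for large $n$. This follows from Theorem 1.

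*Step 2: passage to the limit.* Suppose that a conclusion fails by a fixed amount, with probability at least $\epsilon$, along a subsequence. Impose (i)–(iv) for countable families of times, tolerances, levels $K$ and test functions, with failure probabilities summing to less than $\epsilon$. By diagonalization, we can choose one failing trajectory for each $n$ so that every requirement eventually holds. We now work with this deterministic sequence.

By (iii), the functions $X$ are asymptotically equicontinuous. Along a further subsequence, the weighted measures $s\mu_n$ converge vaguely for every $t$. By Lemma 1(c), the limits have the form $\phi_t\mu$ with $0\le\phi_t\le1$. The bound on $\mathcal G$ makes the measures $d\mu_n$, with weights $d_i$, tight. Hence $(s-\sigma)\mu_n\to\psi_t\mu$ and $d\mu_n\to|\psi_t|\mu$ weakly.

It follows that $\int\psi_t=0$ and that $\int|\xi||\psi_t|$ is locally bounded. Estimate (iv) gives $\limsup_{t\to0}\int|\psi_t|=\infty$. Also,
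$$\lambda\omega^n_t=\frac1N\sum_i(s_i-\sigma_i)z_i+O(\rho/h),$$
so $\omega_t^n\to\omega_t$ in norm, because $\mathcal Z$ is compact.

To identify the limit of $H$, restrict to $|\xi_i|,|\xi_j|\le K$ at a cost of $O(1/K)$. We have
$$(g_i-g_j)/h=\xi_i-\xi_j+\langle\omega^n_t,z_i-z_j\rangle.$$
The set $\{\zeta=\zeta'\}$ is $\mu\otimes\mu$-null, so only $o(N^2)$ of these pairs are close. For the remaining pairs with $g_i>g_j$,
$$
0\le\delta_{ij}-s_i(1-s_j)\le s_i(1-s_i),
$$
and (ii) makes the total discrepancy $o(N^2)$. Letting $n\to\infty$ and then $K\to\infty$ shows that $H$ converges to (8). By dominated convergence, $\phi$ solves (7).

*Step 3: the constants.* Lemma 4 gives $\omega_t=0$, $\int|\psi_t|=2/t$ and
$$
\int|\xi||\psi_t|=\int_0^\infty\big(P_t(b)+Q_t(-b)\big)\,db=2\int_0^\infty\frac{pb\,db}{e^{pbt}-1}=\frac{\pi^2}{3pt^2}.
$$
The second-moment bound in (i) gives uniform integrability. So the integral of $\mathcal G$ over any compact time interval converges to that of $\pi^2/(3pt^2)$. Since $\mathcal G$ is monotone, $\mathcal G(1)\to\pi^2/(3p)$.

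Finally, $E_k=nW_k+O(\Phi_k+n\rho)=(2+o(1))nh$. Since $h\sim n/(2k)$, all three conclusions hold along the chosen sequence, a contradiction. ∎

### 5.2 Linear and Gaussian Kernels

**Proposition 1.** *In the smooth model, (A4) holds in each of the following cases.*

*(a) The kernel is linear, a hyperplane strictly separates the class supports, and $k=o(n^2/\log^2n)$.*

*(b) The kernel is Gaussian, the two class supports are not equal, and $k/n\to\infty$ sufficiently slowly.*

*Proof.* (a) Suppose that $y(\langle v,z\rangle-b)\ge\gamma>0$ with $\|v\|=1$, and put $\bar x=n^{-1}\sum_i x_i$. The equality constraint gives $\lambda\|w(x)\|\ge\gamma\bar x$. As in Lemma 1, every slab of width $\tau$ contains at most $Cn(\tau+\rho)$ inputs. So each index lies in at most $Cn\rho/\|w(x)\|$ close pairs.

A pair with equal labels moves at most $x_i+x_j$. A pair with opposite labels can be close only if $\|w(x)\|\ge1/2$. Each type therefore adds at most $C\rho$ to the expected increment of $\Phi$. Hence $\mathbb E\Phi_{mn}\le Cm\log n=o(n^2/k)$.

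(b) By diagonalization, it suffices to show that $\Phi_{mn}/n\to0$ in probability for each $m$. All vectors $w(x)$ lie in the compact set $\lambda^{-1}\overline{\mathrm{conv}}(\pm\mathcal Z)$. A nonzero $w$ defines a nonconstant analytic function of the input, so $g_w$ has no atoms. By compactness and the law of large numbers, the fraction of close pairs tends to zero uniformly on $\{\|w(x)\|\ge c\}$, for each $c>0$.

The first $\eta n$ steps add at most $\eta n$ to $\Phi$. So it remains to show, for each fixed $0<\eta<\min\{1,\lambda/4\}$, that $\|w(x^l)\|$ is bounded away from zero on $\eta n\le l\le mn$ with probability tending to one.

Exchanging the labels if necessary, choose a continuous $\chi\ge0$ that vanishes on the negative support and has $\mathbb E\chi(z)>0$. Call a positive example *frozen* if it is selected exactly once in the first $mn$ steps, before step $\eta n$, together with a previously unselected negative example. At that step $\|w(x)\|\le2\eta/\lambda<1/2$, so (2) sets its variable to one.

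Each positive example is frozen with probability bounded below, and changing one selected pair changes the status of $O(1)$ examples. By the bounded differences inequality, $n^{-1}\sum_{i\text{ frozen}}\chi(z_i)\ge c'$ with probability tending to one, for some $c'=c'(\eta,m)>0$.

The Gaussian kernel's Hilbert space is dense in the continuous functions on any compact set [10]. Choose $v$ with $|\langle v,z\rangle-\chi(z)|\le c'/2$ on $\mathcal Z$. Then $\lambda\langle v,w(x^l)\rangle\ge c'/2$ for all $\eta n\le l\le mn$. ∎

## 6 Discussion

The linear rate of [9] remains valid for each fixed dataset. On regular i.i.d. data with fixed $\lambda$, however, a power law governs the dual error down to accuracy $\mathrm{polylog}(n)/n^2$, and no sharper analysis can improve its exponent. The lower bound also applies to the duality gap, which is at least the dual error. It is not a lower bound on the error of the classifier, and under the assumptions of Theorem 2 the weight vector converges faster than the dual error would suggest.

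Our results concern uniform sampling with exact steps. They do not cover greedy selection, steps based on the global Lipschitz constant, or $\lambda\to0$. We have not verified (A4) for the linear kernel on overlapping classes, or for the Gaussian kernel over the whole range of $k$. In those cases Theorem 1 still gives the order under (A1)–(A3), but the constants remain open.
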